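# Cost Sharing for Arbitrary Commodities: Small Constants for Rent-or-Buy and Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the constant-factor approximation for multicommodity rent-or-buy network design from demand pairs to commodities that are arbitrary sets of pairs, with expected approximation ratio 7.75. As usual, the graph is undirected and the ratio of buying to renting cost is the same on every edge. The same guarantee holds for two-stage stochastic Steiner forest with a uniform inflation factor σ and only sampling access to the scenarios, in expected time polynomial in the graph size and σ. Only large, unoptimized constants were known for these problems.

The main ingredient is a 5-approximation algorithm for Steiner forest whose cost shares are 4-strict for every set of demand pairs. When each commodity is a single pair, a second randomized algorithm has expected ratio 3.8. The best published ratio for that case is 5.

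# 1 Introduction

Gupta, Kumar, Pál, and Roughgarden [9] showed that random sampling solves rent-or-buy problems well if the Steiner forest subroutine admits *strict* cost shares. This means that the share of a commodity pays, up to a constant, for adding it to a solution built without it. They obtained ratios 6.83 for demand pairs and 12.66 for multicast groups, and asked for a strengthening that would cover stochastic Steiner forest.

We prove such a strengthening with small constants. We also refine the framework by charging the algorithm to the optimal solution edge by edge, according to the number of sampled commodities that use each edge.

## 1.1 Three Network Design Problems

Throughout, $G=(V,E)$ is an undirected graph with nonnegative edge costs $c$.

**Problem 1.1 (Forest Rent-or-Buy)** In the FRoB problem we are given $M>0$ and commodities $A_1,\dots,A_k$. Each $A_i$ is a set of vertex pairs and has a weight $w_i>0$. We must buy edges $F$ and rent edges $R_i$ so that $F\cup R_i$ connects every pair in $A_i$. The objective is to minimize $M\,c(F)+\sum_i w_i\,c(R_i)$.

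**Problem 1.2 (Multicommodity Rent-or-Buy)** MRoB is the case in which every commodity is one pair. The multicast problem is the case in which every commodity asks to connect one group of vertices.

**Problem 1.3 (Stochastic Steiner Forest)** We buy edges $F$, after which a set $A$ of pairs is drawn from a distribution $\pi$. We then connect the pairs of $A$ by adding edges at $\sigma\ge1$ times their cost. The objective is the expected total cost, and $\pi$ is available only through independent samples. This is FRoB with $M=1$ and implicit weights $w_A=\sigma\pi(A)$.

## 1.2 Overview of Results

- For every $\gamma>2$, we give a deterministic $(\gamma+1)$-approximation algorithm for Steiner forest whose cost shares are $\frac{2\gamma}{\gamma-2}$-strict for every set of pairs (Corollary 3.6). The bound in [9] is twice as large and covers a single multicast group.
- We obtain a randomized 7.75-approximation algorithm for FRoB. It also solves Problem 1.3, in expected time polynomial in the graph size and $\sigma$ (Theorem 3.9).
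- We obtain a randomized 3.8-approximation algorithm for MRoB (Theorem 4.7).

| Problem | In [9] | Best published | This paper |
|---|---|---|---|
| FRoB, stochastic Steiner forest | open | large constant [7, 8] | 7.75 |
| MRoB | 6.83 | 5 [5] | 3.8 |

Table 1: Approximation ratios. Ours hold in expectation. For the multicast special case we do not improve on the ratio 6 of [5].

## 1.3 Related Work

### 1.3.1 Rent-or-Buy Network Design

The ratio 6.83 for MRoB appears in [3, 9]. Fleischer, Könemann, Leonardi, and Schäfer [5] improved it to 5 by assigning *witnesses* to edges, and Section 4 adapts that idea. Tuning the sampling rate and routing along the optimal solution are inspired by the core detouring technique of Eisenbrand, Grandoni, Rothvoß, and Schäfer [4] for single-sink problems.

### 1.3.2 Stochastic Optimization

Gupta, Pál, Ravi, and Sinha [10] showed that strictness for arbitrary sets yields two-stage stochastic algorithms. Gupta and Kumar gave the first constant for stochastic Steiner forest [7], and later the first cost shares that are strict in this sense [8]. Those shares come from a greedy algorithm whose analysis there already loses a factor of 96.

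### 1.3.3 Steiner Forest

The primal-dual AKR-GW algorithm is from [1, 6]. Ratios slightly below 2 are now known [2, 11], but they do not come with strict cost shares.

We borrow several tools. Deadlines proportional to pair distances, and the idea of bounding their cost by the widest pair of each component, are from Könemann, Leonardi, Schäfer, and van Zwam [12]. Isolated cost shares, prolonging growth by a factor $\gamma$, and rerunning the algorithm in a contracted graph are from [9]. Our pruning rule is the prize-collecting rule of [6]. Section 4 modifies the timed greedy algorithm of [8].

To our knowledge, the counting argument of Theorem 3.5, the parity bound of Lemma 3.8, and the random clock of Section 4 do not appear in the published literature.

## 1.4 Paper Organization

Section 2 presents the framework. Section 3 treats arbitrary commodities and Section 4 treats pairs; these two sections are independent. Section 5 lists open questions.

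# 2 The Analysis Framework

We scale the weights so that $M=1$. We may assume that $G$ is connected, that all costs are positive, and that each pair $j=(s_j,\bar s_j)$ has distinct ends. Let $d_j$ be the distance between them.

## 2.1 Poisson Sampling

Both algorithms have the following form, with a parameter $\lambda>0$.

1. (*Sampling step*) Form a multiset $S$ with $N_i$ copies of commodity $i$, where the $N_i$ are independent Poisson variables of mean $\lambda w_i$.
2. (*Subproblem step*) Buy edges $F(S)$ that connect all sampled pairs.
3. (*Augmentation step*) For each commodity $A$, rent edges of cost $r(S,A)$ that complete $F(S)$ for $A$.

Our subroutines need to know only which $N_i$ are positive. For Problem 1.3, drawing a Poisson number of scenarios, with mean $\lambda\sigma$, implements the first step.

Fix an optimal solution, of cost $OPT$. Among the edges it makes available to commodity $i$, let $H_i$ be a minimal forest connecting the pairs of $A_i$. Put $W_e=\sum_{i:e\in H_i}w_i$. Then
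$$OPT\ge\sum_e c_e\min\{1,W_e\}.$$
Let $m_e$ be the number of copies $a\in S$ with $e\in H_a$. Let $H$ consist of the edges with $m_e\ge1$, and $H^{(1)}$ of those with $m_e=1$.

**Lemma 2.1** *Let $\mu,\nu>0$. Suppose that for every fixed $S$, in expectation over any randomness of the subroutines,*
$$c(F(S))+\frac1\lambda\sum_{a\in S}r(S-a,a)\le\mu\,c(H)+\nu\,c(H^{(1)}).\tag{1}$$
*Then the expected cost of the algorithm is at most $\max\{\lambda(\mu+\nu),\ \mu+\nu e^{-1-\mu/\nu}\}\cdot OPT$.*

*Proof:* For every $f\ge0$ we have $\mathbf E[N_if(N_i-1)]=\lambda w_i\mathbf E[f(N_i)]$. Hence the left side of (1), averaged over $S$, is the expected cost of the algorithm.

The variable $m_e$ is Poisson with mean $u=\lambda W_e$. So $e$ contributes $c_e\,g(u)$ to the average of the right side, where $g(u)=\mu(1-e^{-u})+\nu ue^{-u}$. If $W_e\le1$, use $g(u)\le(\mu+\nu)u$. Otherwise use the maximum of $g$, which is attained at $u=1+\mu/\nu$. ■

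## 2.2 Counting Crossings

For a connected component $K$ of $H$, its *widest pair* is a sampled pair in $K$ of largest distance $d_K$. Let $P_K$ be the path of this pair in its commodity's forest, so $d_K\le c(P_K)$. Give the edges of $K$ multiplicity $b_e=1$ on $P_K$ and $b_e=2$ elsewhere.

**Lemma 2.2** *Let $X_1,\dots,X_k$ be disjoint vertex sets that meet $K$. With multiplicities, their boundaries are crossed by at least $2(k-1)$ edges of $K$ in total. The total is at least $2k$ if no set separates the widest pair or contains all of $K$.*

*Proof:* With these multiplicities, $K$ has an Euler trail between the ends of the widest pair. Consider a set that contains some but not all vertices of $K$, as every $X_l$ does when $k\ge2$. The trail crosses its boundary at least once, and at least twice unless the set contains exactly one end of the trail. At most two sets do so. ■

# 3 Arbitrary Commodities

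## 3.1 Timed Growth

*Timed growth* takes a graph and a deadline for each pair. A terminal gets the largest deadline of a pair containing it. The procedure maintains a forest of *tight* edges, whose components are *clusters*.

At time $t$, a cluster is *active* if it contains a terminal with deadline greater than $t$. The *load* of an edge grows at a rate equal to the number of active clusters that it leaves. An edge between two clusters joins the forest when its load reaches its cost. Clusters "at time $t$" are taken after all events at that time.

Clusters form a laminar family, and loads never exceed costs. If pair $j$ has deadline at least $d_j/2$, then its ends share a cluster by time $d_j/2$, since until they do, the load on a shortest path grows at rate at least 2.

When no cluster is active, we *prune*. While some set that was once an inactive cluster is left by exactly one remaining edge, we delete that edge. The remaining forest is the output.

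The AKR-GW algorithm grows clusters in the same way, but calls a cluster active when it separates a pair. Let $T_j\le d_j/2$ be the time at which it joins the ends of pair $j$. Its growth coincides with timed growth under the deadlines $T_j$. We write $y_C$ for the time that a cluster $C$ spends active in it.

**Lemma 3.1** *If zero-cost edges are added and the deadlines are kept, then at every time each old cluster lies inside a new cluster.*

*Proof:* The load of an edge between two clusters is the sum of the times its ends have spent in active clusters. While the inclusion holds, these times are at least as large in the new run. So whenever an edge becomes tight in the old run, its ends share a cluster in the new run. ■

Let $R$ be the output of timed growth. Let $R_t$ be the forest obtained from $R$ by contracting the clusters at time $t$.

**Lemma 3.2**

*(a) Suppose terminals $u,v$ have deadlines at least $t$, and their clusters at time $t$ coincide or lie in the same tree of $R_t$. Then $R$ connects $u$ and $v$.*

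*(b) $c(R)\le2\int\sum(k-1)\,dt$, where the sum is over the trees of $R_t$ that have an edge, and $k$ is the number of active nodes of the tree.*

*Proof:* (a) On the tight $u$–$v$ path, all edges between clusters at time $t$ belong to $R$. Suppose some edge of the path is pruned. Let $e$ be the first, and let $D$ be the set responsible. Both ends of $e$ lie in one cluster at time $t$, so $D$ is a proper subset of that cluster and was inactive before time $t$. Hence $D$ contains neither $u$ nor $v$. The path therefore crosses its boundary at least twice, a contradiction.

(b) The cost of $R$ is its total load, which grows at a rate equal to the total degree of the active nodes of $R_t$. No inactive node has degree 1. So in a tree with $k$ active nodes, their total degree is at most $2(k-1)$. ■

## 3.2 The Subproblem Step

Fix $\gamma>2$. The *first run* is timed growth on the sampled pairs with deadlines $\gamma d_j/2$. We buy its output $F$.

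Call two terminals *related* if they share a cluster at a time not exceeding either deadline. The *classes* are the equivalence classes that this relation generates. By Lemma 3.2(a), $F$ connects each class, and hence each sampled pair.

**Lemma 3.3** *$c(F)\le(\gamma+1)c(H)$. The same holds with $H$ replaced by any subgraph connecting the sampled pairs.*

*Proof:* For a component $K$ of $H$, let $k(t)$ count the clusters containing a terminal of $K$ with deadline greater than $t$. It vanishes from time $\gamma d_K/2$ on. By Lemma 2.2, the $b$-weighted load of $K$ grows at rate at least $2(k(t)-1)$. Therefore
$$2\int k(t)\,dt\le\sum_{e\in K}b_ec_e+\gamma d_K\le 2c(K)+(\gamma-1)c(P_K)\le(\gamma+1)c(K).$$
Every active cluster is counted for some $K$, so Lemma 3.2(b) gives the bound. Only the feasibility of $H$ was used. ■

A class is *live* at time $t$ if one of its terminals has deadline greater than $t$. For a live class $Q$, let $X_Q(t)$ be the union of the clusters at time $t$ that meet $Q$.

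**Lemma 3.4** *Each $X_Q(t)$ consists of active clusters, and these sets are disjoint for distinct live classes. Every class is either contained in $X_Q(t)$ or disjoint from it.*

*Proof:* Call the classes generated by the relations up to time $t$ *partial classes*. Each lies in one cluster. A partial class whose deadlines are all at most $t$ acquires no further relation, so it is a full class.

Thus every cluster meeting a live class $Q$ contains a terminal of $Q$ with deadline greater than $t$, and is active. Such a cluster cannot meet another live class, as the two classes would then contain related terminals. A class that is not live is a partial class, and so lies in a single cluster. ■

## 3.3 Strict Cost Shares

Let $A$ be any set of pairs. The augmentation step for $A$ is as follows.

1. Run AKR-GW in $G$ on the pairs of $S$ and $A$ together, obtaining the times $T_j$.
2. Obtain $G'$ from $G$ by joining the terminals of each class of the first run with zero-cost *class edges*.
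3. Perform timed growth in $G'$ on the pairs of $S$ and $A$, with deadlines $T_j$. Call this the *second run*. Rent the edges of $G$ in its output $R$.

By Lemmas 3.1 and 3.2(a), $R$ connects every pair of $A$. Since $F$ can replace each class edge, the augmentation is feasible.

Let $\mathrm{iso}(S,A)$ be the sum of $y_C$ over the clusters of step 1 that separate a pair of $A$ and no pair of $S$.

**Theorem 3.5** *For all $S$ and $A$ and every $\gamma>2$,*
$$c(R)\le\frac{2\gamma}{\gamma-2}\,\mathrm{iso}(S,A).$$

The second run keeps the sampled terminals attached to $R$, even where $A$ has no use for them. This forces the clusters of the first run to cross $R$, and their load then pays for every cluster that $A$ does not pay for.

*Proof:* Fix a time $t$. Call an active cluster of the second run *shared* if it contains a terminal of a pair $j$ of $S$ with $T_j>t$, and *private* otherwise. Let $p(t)$ be the number of private clusters.

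A private cluster contains a terminal of a pair $j$ of $A$ with $T_j>t$. By Lemma 3.1, it contains the AKR-GW cluster of that terminal. The latter separates $j$ and no pair of $S$. Hence
$$\int p(t)\,dt\le\mathrm{iso}(S,A).\tag{2}$$

Let $q(t)$ count the shared clusters that lie in a tree of $R_t$ together with another shared cluster. A tree with at most one shared node has at least $k-1$ private nodes. So Lemma 3.2(b) gives
$$c(R)\le2\int\big(p(t)+q(t)\big)\,dt.\tag{3}$$

From each cluster counted by $q(t)$, pick a terminal of a pair $j$ of $S$ with $T_j>t$. These terminals belong to distinct classes, because class edges are tight at time 0. Their classes are live at time $\gamma t$ of the first run, because $\gamma d_j/2\ge\gamma T_j>\gamma t$.

Consider a picked terminal, with class $Q$. By Lemma 3.2(a), $R$ connects it to another picked terminal, which by Lemma 3.4 lies outside $X_Q(\gamma t)$. No class edge leaves $X_Q(\gamma t)$. So some edge of $R\cap E$ leaves an active cluster of the first run inside $X_Q(\gamma t)$.

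These clusters are distinct for distinct classes. Thus at time $\gamma t$ the first run loads $R\cap E$ at rate at least $q(t)$. Loads never exceed costs, so
$$\gamma\int q(t)\,dt\le c(R).$$
With (2) and (3), this gives $c(R)\le2\,\mathrm{iso}(S,A)+\frac2\gamma c(R)$. ■

For a set $\mathcal D$ of pairs, run AKR-GW and split each $y_C$ equally among the pairs that $C$ separates. Let $\chi(\mathcal D,j)$ be the total received by pair $j$. Every such cluster is crossed by an optimal forest, so the shares sum to at most its cost.

**Corollary 3.6** *For every $\gamma>2$, the first run is a $(\gamma+1)$-approximation algorithm for Steiner forest. For every $A\subseteq\mathcal D$, its output on $\mathcal D\setminus A$ can be extended in polynomial time to connect $A$ at cost at most $\frac{2\gamma}{\gamma-2}\sum_{j\in A}\chi(\mathcal D,j)$.*

**Remark 3.7** The proof of Theorem 3.5 also works with the deadlines $d_j/2$ in place of $T_j$, and timed growth in place of AKR-GW. So the cross-monotonic cost shares of [12], which divide each cluster's growth among its active terminals, satisfy the same strictness bound.

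## 3.4 A 7.75-Approximation Algorithm

Corollary 3.6 and the framework of [10] give the ratio 9 at $\gamma=4$. A parity argument improves this.

**Lemma 3.8** $\sum_{a\in S}\mathrm{iso}(S-a,a)\le\frac12c(H)+\frac12c(H^{(1)})$.

*Proof:* All terms refer to the same AKR-GW run, and each cluster $C$ contributes to at most one term, say that of $a$. Then $H_a$ crosses $C$.

Suppose that only one edge $e$ of $H$ leaves $C$ and that $m_e\ge2$. Some other copy $a'$ has $e\in H_{a'}$. By minimality, $e$ lies on the path of a pair of $a'$. This path crosses $C$ exactly once, so $C$ separates that pair, a contradiction.

Give weight 1 to the edges of $H^{(1)}$ and weight $1/2$ to the other edges of $H$. Every contributing cluster is then left by edges of total weight at least 1. Since loads never exceed costs, the lemma follows. ■

**Theorem 3.9** *There is a randomized 7.75-approximation algorithm for* FRoB. *The same ratio holds for Problem 1.3, in expected time polynomial in the graph size and $\sigma$.*

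*Proof:* Take $\gamma=4$ and $\lambda=3/4$. Lemma 3.3, Theorem 3.5 and Lemma 3.8 give (1) with $\mu=5+8/3$ and $\nu=8/3$. Now $\lambda(\mu+\nu)=7.75$ and $\mu+\nu e^{-31/8}<7.73$. Apply Lemma 2.1. ■

# 4 Demand Pairs

Now each commodity is a pair $j$, and $H_j$ is a path. We use a different subproblem step and rent a shortest path in $G/F$ for each pair.

## 4.1 The Clock-Greedy Algorithm

Pair $j$ has deadline $\tau_j=2d_j/3$ and is *current* at times $t<\tau_j$. A *clock* rings at the points of a Poisson process of intensity $dt/t$, started at the least deadline in the instance. After that start, the probability of no ring in $(a,b]$ is $a/b$.

All sampled terminals begin *live*. Terminals that have died are partitioned into *dead classes*. Let $\rho_t$ be the distance in $G$ with the dead classes at time $t$ contracted. Two live terminals are *adjacent* if their $\rho_t$-distance is at most $2t$, and the components of this relation are the *live classes*. A live class is *safe* if it contains a terminal of a current pair.

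1. When two live classes become adjacent, merge them. Record one adjacent pair $(x,y)$ between them, and buy a $\rho_t$-shortest $x$–$y$ path. Simultaneous merges are made one at a time.
2. When the clock rings, every unsafe live class dies.

The bought edges $F$ connect each class. Let $D_t$ be the distance with all classes contracted, so that distances in $G/F$ are at most $D_\infty$. The ends of pair $j$ share a class from time $d_j/2$ on.

Only the first ring after each deadline matters. Ring times are only compared with rational numbers, so drawing their bits as needed gives expected polynomial time.

Almost surely, no ring occurs at a deadline, or at a time equal to a distance or half a distance in a contraction of $G$. We assume this throughout. At a ring, each dying class is farther than $2t$ from every surviving terminal, so rings create no adjacency.

We repeatedly use the following standard fact. For a bounded predictable process $Y$ that vanishes before the clock starts,
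$$\int_0^tY(u)\,du-\sum_{\text{rings }u\le t}u\,Y(u)\quad\text{is a martingale.}\tag{4}$$

**Lemma 4.1** *$\mathbf E[c(F)]\le2\,\mathbf E\int n(t)\,dt$, where $n(t)$ is the number of safe classes.*

*Proof:* Charge $2t$ for a merge at time $t$, which covers its cost. Let $Z(t)$ be the total charge so far plus $2t$ times the number of live classes. Merges leave $Z$ unchanged. Each live class raises $Z$ at rate 2, and each unsafe class lowers it by $2t$ at a ring. By (4), $Z(t)-2\int_0^tn$ is a martingale. Let $t\to\infty$. ■

## 4.2 Tokens and Cost Shares

For the analysis, place a *free token* on each vertex $v$. As soon as a free token is within $\rho_t$-distance $t$ of a live terminal, it moves to the first such terminal in a fixed order. It is *held* there until that terminal dies, and then it is free again, at that terminal. A live terminal holds its own token.

No capture occurs at a ring, since dying classes are farther than $2t$ from the survivors. So when a token is captured at time $t$, no live terminal is closer to it than $t$.

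Let $h_v(t)$ be $t$ if the token of $v$ is held and 0 otherwise. Let $a_v(t)$ be the sum of its capture times so far, which bounds its $\rho_t$-distance from $v$. The *level* of $v$ is $L_v=h_v-a_v$.

The level grows at rate 1 while the token is held, drops by $t$ at a release, and is otherwise constant. Let $y_v(t)$ be the time the token has spent held by safe classes. By (4), $L_v-y_v$ is a martingale.

An edge $e=uv$ is *open* until the first time $\kappa_e$ at which $L_u+L_v\ge c_e$, and *closed* from then on. This definition also applies to the *virtual edge* $s_j\bar s_j$, of cost $d_j$, of a sampled pair. That edge closes at time $d_j/2$. Put $\xi(e)=y_u(\kappa_e)+y_v(\kappa_e)$.

**Lemma 4.2** *The tokens of a closed edge lie in the same class. Moreover, $\mathbf E[\xi(e)]\le c_e$.*

*Proof:* At time $\kappa_e$ the two tokens are within distance $a_u+c_e+a_v\le h_u+h_v$ of each other. They are not both free, since then both levels would be nonpositive. If one is held, the other is close enough to be held too. So both are held, by equal or adjacent terminals. From then on they are released and captured together.

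Levels never jump upward, so $L_u+L_v\le c_e$ up to time $\kappa_e$. Optional stopping at the earlier of $\kappa_e$ and the last deadline gives the second claim. ■

For a component $K$ of $H$, let $p_K$ be the probability that all its edges are closed by time $2d_K/3$.

**Lemma 4.3** $\mathbf E[c(F)]\le\sum_K\big(\sum_{e\in K}b_ec_e+d_K+p_Kd_K/3\big)$.

*Proof:* Let $k(t)$ count the classes containing a terminal of a current pair in $K$. For each of them, consider the set of vertices whose tokens it holds. These sets are disjoint, and edges leaving them are open. By Lemma 2.2, the quantity $\sum_{e\in K}b_e\xi(e)$ accrues at rate at least $2(k(t)-1)$.

If $t\ge d_K/2$ and some edge of $K$ is open, the rate is at least $2k(t)$. This is the second part of Lemma 2.2, unless one set contains all of $K$. In that case $k(t)=1$, and the open edge has two safely held ends.

Since $k(t)=0$ for $t\ge2d_K/3$, integration gives
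$$2\,\mathbf E\int k(t)\,dt\le\sum_{e\in K}b_e\mathbf E[\xi(e)]+d_K+p_Kd_K/3.$$
Apply Lemmas 4.1 and 4.2. ■

We next divide $\xi(e)$ among the copies in $S$. Fix a time $t$, and label each terminal of a current pair with the first such pair at that vertex, in a fixed order. Replay the merges made up to time $t$. When a recorded pair $(x,y)$ joins a labeled group containing $x$ to an unlabeled group, give the whole unlabeled group the label of $x$.

Exactly the terminals of safe classes receive labels, which we call their *witnesses* at time $t$. A group that is unlabeled for $t$ is also unlabeled for every later time. So a terminal with witness $i$ keeps that witness until $\tau_i$.

Let $\xi_i(e)$ be the part of $\xi(e)$ accrued while the holding terminal has witness $i$. Then $\sum_{i\in S}\xi_i(e)=\xi(e)$.

## 4.3 Removing One Pair

Fix $i\in S$. The *big run* is on $S$ and the *small run* is on $S-i$, with the same clock. Primes denote the small run. A class of the big run is *special* if it contains a terminal of $i$.

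**Lemma 4.4** *The following hold at all times $t<\tau_i$.*

*(a) Every dead big class is a dead small class. Every other dead small class, called* extra, *lies in a special class.*

*(b) Every live small class lies in a live big class. Every nonspecial live big class is a live small class, with the same safety.*

*(c) A terminal with witness $j\ne i$ lies in a safe small class.*

*Proof:* Assume (a). Then $\rho'_t\le\rho_t$, and terminals live in the small run are live in the big run. A $\rho'_t$-path of length at most $2t$ between live terminals splits at the extra classes into big adjacencies. This gives the first claim of (b). All terminals of a nonspecial live class are live in the small run, where their adjacencies persist. This gives the second claim.

At a ring, (b) shows that the small run kills the classes that the big run kills, and otherwise only classes inside special ones. So (a) is preserved, and (a) and (b) follow by induction over rings.

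For (c), follow the replay. We claim that a terminal labeled $j\neq i$ shares a small class with a terminal of $j$. This holds initially. Suppose an unlabeled group $Y$ receives label $j$ through $(x,y)$. The group contains no terminal of $i$, so by (b) its terminals are live in the small run at that merge. So is $x$, by induction. The adjacencies connecting $Y\cup\{x\}$ persist in the small run, which proves the claim. ■

Let $\theta_v$ be the first time at which the token of $v$ is held by a terminal with witness $i$, or $\infty$ if there is none. From $\theta_v$ until $\tau_i$, that terminal holds the token safely in the big run.

**Lemma 4.5** *Before time $\min\{\theta_v,\tau_i\}$, the token of $v$ has the same position in both runs, and is free, safely held, or unsafely held in both alike. Consequently $L'_v\le L_v$ on $[0,\tau_i]$.*

*Proof:* In this period, any terminal holding the token in the big run is either in an unsafe, hence nonspecial, class or has a witness other than $i$. By Lemma 4.4, it is live in the small run with the same safety. So it suffices to compare captures.

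If the small run captures the token at time $t$, then cutting the capturing path at its first extra class shows that the big run captures it too.

Suppose the big run captures it at a terminal $x$. Then $x$ is eligible in the small run. No live big terminal is closer to the token than $t$, so no capturing path of the small run meets an extra class. Thus every terminal eligible in the small run is eligible in the big run, and both choose $x$.

Finally, from $\theta_v$ until $\tau_i$ the level $L_v$ grows at the maximum rate 1. ■

## 4.4 Bounding the Augmentation Cost

**Lemma 4.6** *Let $Q$ be a fixed simple $s_i$–$\bar s_i$ path made of edges of $G$ and virtual edges of pairs in $S-i$. Let $\Xi=\sum_{e\in Q\cap E}\mathbf E[\xi_i(e)]$. Let $q$ be the probability that some edge of $Q$ is open at time $\tau_i$ in the big run. Then*
$$\mathbf E\big[D'_\infty(s_i,\bar s_i)\big]\le\min\{2.23\,\Xi,\ \ 2\,\Xi+q\,d_i/12\}.$$

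*Proof:* We build a route in the small run in four steps.

**The walk.** Two walkers start at the ends of $Q$ at time 0 and move toward each other. Suppose a walker has been at $v$ since time $t_0$. The *anchor* of $v$ is the position of its token at time $t_0$. Its *reach* and *modified level* are
$$b=h'_v(t_0)+t-t_0\le t,\qquad\hat L_v=L'_v(t_0)+t-t_0\ge L'_v(t).$$
At a vertex without a walker, take $t_0=t$ in these definitions. In both cases, $v$ is within distance $b-\hat L_v$ of its anchor.

A walker crosses its next edge $uv$ as soon as that edge is closed in the small run or $\hat L_u+\hat L_v\ge c_{uv}$. In the latter case,
$$\text{the distance between the two anchors is at most the sum of the two reaches.}\tag{5}$$
The walk ends when one walker crosses to the vertex of the other.

A walker is *riding* if the token of its vertex has been held ever since its arrival, and *on foot* otherwise. It *pays* unless it is riding a safe class.

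**The accounts.** Each walker has an account $\Psi$, initially 0. The account grows at rate 2 while the walker is on foot, and jumps by $2t$ when a ring ends a ride. Let $X$ be the sum of the two accounts, frozen when the walk ends. By (4), $X$ minus twice the total paying time is a martingale.

We claim that
$$D'_t(\text{start},\text{anchor})\le\begin{cases}\Psi&\text{when riding,}\\ \Psi-b-t&\text{on foot,}\end{cases}\tag{6}$$
and that $D'_t(s_i,\bar s_i)\le X$ when the walk ends.

The passage of time preserves (6). So do rings, because a rider has $b=t$. Now consider a crossing. If the edge closed earlier, any walker at its ends has only just arrived. If it did not, and neither end has a walker on foot, then the edge closes now. In both cases the anchors are current token positions in one class, by Lemma 4.2. The claims carry over, and the walker's status is unchanged.

In the remaining case, a walker on foot is at one end. By (5) and (6), the other anchor is within $\Psi-t+b^*$ of its start, where $b^*\le t$ is the other reach. If the walk ends, this gives $D'_t(s_i,\bar s_i)\le X$. Otherwise $b^*=t$ if the walker now rides, and $b^*=0$ if it does not. Either way (6) holds.

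A walker goes on foot only at time 0 or at a ring. Hence $\Psi\ge2t$ for every walker on foot.

**The paying time.** Until $\tau_i$, we have $\hat L_v\le L_v$ for all $v$, and the token of each walker's vertex is held in the big run by the class of its start. This follows by induction over crossings. The big level of such a token grows at rate 1, which with Lemma 4.5 gives the inequality. So every edge crossed is closed in the big run, and Lemma 4.2 applies. In particular, by Lemma 4.5, a walker at $v$ does not pay before time $\min\{\theta_v,\tau_i\}$.

Define a stopping time $\omega$. It is $\tau_i$ if some edge of $Q$ is open in the big run at that time, and $\infty$ otherwise. We bound the paying time up to $\omega$ edge by edge. Nobody pays while waiting to cross a virtual edge, because its ends are held safely until it closes.

Fix an edge $e=uv$ of $G$ on $Q$, and let $\zeta=\min\{\kappa_e,\tau_i\}$. Let $\eta$ be the earlier of $\omega$ and the first time $e$ is crossed or closed in the small run. By the preceding induction, $\eta\ge\zeta$. Truncate $\eta$ at an arbitrary constant larger than $\tau_i$. Evaluating modified levels before any walker leaves an end of $e$, we have
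$$\hat L_u(\eta)+\hat L_v(\eta)\le L_u(\zeta)+L_v(\zeta).\tag{7}$$
Indeed, if $\kappa_e\le\tau_i$, the right side equals $c_e$, which the left side cannot exceed. Otherwise $\eta=\zeta=\tau_i$, and $\hat L\le L$ applies.

Let $\hat y_v$ be the value of $y'_v$ stopped at a walker's arrival at $v$, plus the time since that arrival. Up to time $\eta$, the process $\hat L_v-\hat y_v$ is a stopped version of the martingale $L'_v-y'_v$. Taking expectations in (7) gives
$$\mathbf E[\hat y_u(\eta)+\hat y_v(\eta)]\le\mathbf E[y_u(\zeta)+y_v(\zeta)].$$

All paying time at $v$ up to $\eta$ is counted in $\hat y_v(\eta)$. By Lemma 4.5 and the induction above, the nonpaying part of $\hat y_v(\eta)$ is at least
$$y_v(\min\{\zeta,\theta_v\})=y_v(\zeta)-(\zeta-\theta_v)^+.$$
The same holds for $u$, and $\xi_i(e)=(\zeta-\theta_u)^++(\zeta-\theta_v)^+$. So the expected paying time on $e$ is at most $\mathbf E[\xi_i(e)]$.

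Removing the truncation by monotone convergence and summing over $e$, we obtain $\mathbf E[X(\omega)]\le2\Xi$.

**Finishing the route.** Write $X=X(\omega)$ and $d=d_i$. If $\omega=\infty$, the walk ends almost surely, since all levels $L'_v$ are eventually constant while the walkers' modified levels keep growing. Then $D'_\infty(s_i,\bar s_i)\le X$. The same bound holds when $\omega=\tau_i$ if the walk has ended or if $X\ge d$.

Otherwise $X<d<2\tau_i$, so both walkers are riding at time $\tau_i$. By (6), their anchors are live and within $D'$-distance $X+d$ of each other. They end up in one class unless the clock rings in $(\tau_i,(X+d)/2]$. If they do, the distance between $s_i$ and $\bar s_i$ is at most $X$, and in any event it is at most $d$.

Put $x=X/d$. Conditioned on the history up to $\tau_i$, the expected excess over $X$ is zero for $x\le1/3$. For $1/3<x<1$ it is at most
$$(d-X)\Big(1-\frac{4d}{3(X+d)}\Big)=d\,\frac{(1-x)(x-1/3)}{1+x}.$$
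This is at most $d/12$. It is also at most $0.115X$, because the quadratic $1.115x^2-(4/3-0.115)x+1/3$ has negative discriminant. The excess arises only when $\omega=\tau_i$, so both bounds follow. ■

## 4.5 A 3.8-Approximation Algorithm

**Theorem 4.7** *With $\lambda=10/13$, Poisson sampling with the Clock-Greedy subroutine is a randomized 3.8-approximation algorithm for* MRoB.

*Proof:* Fix $S$, and let $i\in S$ lie in the component $K$ of $H$. For every other copy $j$ in $K$, the path $H_j$ and the virtual edge of $j$ form a cycle. Select each of these cycles with probability $1/2$, independently of each other and of the clock.

Take the symmetric difference of $H_i$ and the selected cycles. Its only odd-degree vertices are $s_i$ and $\bar s_i$, so it contains a simple path $Q$ between them. An edge of $K$ lies in the symmetric difference with probability 1 if $i$ is its only user, and with probability $1/2$ otherwise.

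Apply Lemma 4.6 to $Q$. Use its second bound for the one copy designated as the widest pair of $K$, and its first bound for all other copies.

For the widest pair, all virtual edges close before its deadline, so $q\le1-p_K$. Since $1/\lambda=1.3$, its additive term and the last two terms of Lemma 4.3 contribute at most
$$d_K+p_K\frac{d_K}{3}+1.3\,(1-p_K)\frac{d_K}{12}\le\frac43\,c(P_K)$$
to the left side of (1).

Recall that $\sum_i\mathbf E[\xi_i(e)]\le c_e$. If an edge of $P_K$ has only one user, that user is the widest pair. The coefficient of $c_e$ in our bound on the left side of (1) is therefore at most the following.

| | $m_e\ge2$ | $m_e=1$ |
|---|---|---|
| $e\in P_K$ | $7/3+1.3\cdot1.115<3.783$ | $7/3+1.3\cdot2<4.934$ |
| $e\notin P_K$ | $2+1.3\cdot1.115<3.783$ | $2+1.3\cdot2.23<4.934$ |

So (1) holds with $\mu=3.783$ and $\nu=1.151$. We have $\lambda(\mu+\nu)<3.796$ and $\mu+\nu e^{-1-\mu/\nu}<3.7995$. Lemma 2.1 completes the proof. ■

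# 5 Future Directions

1. Theorem 3.5 needs $\gamma>2$. Are there strict cost shares for arbitrary sets of pairs with respect to a 2-approximation algorithm?
2. Lemma 4.4 holds only until the removed pair expires, so Section 4 does not apply to commodities with several deadlines. Can the random clock improve the ratio for FRoB?
3. The subroutines of Section 3 are deterministic. Can the sampling step be derandomized when the commodities are listed explicitly?

# References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24(3):440–456, 1995.

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Breaking a long-standing barrier: 2−ε approximation for Steiner forest. arXiv:2504.11398, 2025.

[3] L. Becchetti, J. Könemann, S. Leonardi, and M. Pál. Sharing the cost more efficiently: Improved approximation for multicommodity rent-or-buy. In *SODA*, pages 375–384, 2005.

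[4] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *Journal of Computer and System Sciences*, 76(8):709–726, 2010.

[5] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer. Strict cost sharing schemes for Steiner forest. *SIAM Journal on Computing*, 39(8):3616–3632, 2010.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[7] A. Gupta and A. Kumar. A constant-factor approximation for stochastic Steiner forest. In *STOC*, 2009.

[8] A. Gupta and A. Kumar. Greedy algorithms for Steiner forest. In *STOC*, 2015. arXiv:1412.7693.

[9] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), article 11, 2007.

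[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *STOC*, pages 417–426, 2004.

[11] A. Gupta and V. Traub. Steiner forest: A simplified better-than-2 approximation. arXiv:2511.18460, 2025.

[12] J. Könemann, S. Leonardi, G. Schäfer, and S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM Journal on Computing*, 37(5):1319–1341, 2008.
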